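# Exact Efficiency of Distributed Inference with Differentially Private Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents who infer the parameter of an exponential family over a network of degree $d$ while an eavesdropper records every message. Each agent has one lifetime budget $\mu$ of Gaussian differential privacy, which must hide her signal and her entire list of neighbors. For sparse expanders, we determine what is achievable over all interactive protocols. There is a sharp threshold at $\mu^2d=\log n$. Below it, when $\mu^2d=\beta\log n$ with $\beta<1$, the smallest detectable effect is $n^{-\beta/2+o(1)}$, however long the agents communicate. Above it, they attain the rate of a server that collects locally private reports. For symmetric families we also find the exact limiting error probability and the exact minimum asymptotic variance. With binary signals, decentralization lowers the squared budget from $\mu^2$ to $\mu^2-(\log n)/d$. The optimal algorithm is a slightly unstable consensus iteration in which agents with strong signals mostly report and agents with weak signals mostly relay. The lower bound rests on a sharp limit to the speed at which private interactions can amplify a collective fluctuation.

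## 1 Introduction

Differential privacy (DP) in distributed estimation is usually applied to the agents' observations. Once an observation has been randomized, it can be averaged over the network at no further cost to its privacy. The averaging, however, exposes the network. An agent who repeats what she hears reveals whom she listens to, and a list of suppliers, partners or contacts can be as sensitive as a measurement.

Papachristou and Rahimian (2023) addressed this with *Network DP*, under which a released estimate protects both the agent's signal and what she received from her neighbors. Their concluding discussion identifies the remaining difficulty. An adversary who listens for a long time, or to many agents at once, can still learn about the network, and dividing the budget among the releases erodes accuracy. This leaves open how well a network can learn when neighborhoods must stay hidden from the whole transcript.

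We answer this question for sparse expanders. Each agent's lifetime output is required to be nearly indistinguishable from traffic that depends on nothing she knows. She therefore cannot forward even one reliable bit. Collective inference is nevertheless possible, because many faint responses can together amplify a common trend. We find the exact price of that amplification.

### 1.1 Main Results

**Notation.** Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\mathbf 1$ is the all-ones vector. Norms are Euclidean or spectral. For a sequence $v$, we write $v_{\le t}=(v_1,\dots,v_t)$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

**Problem setup (see Section 2).** Each agent observes one signal from an exponential family with natural parameter $\theta$ and centered sufficient statistic $\xi$. She hears about $d$ other agents, and must decide whether $\theta=\delta$ or $\theta=-\delta$, or estimate $\theta$ near $0$. Throughout, $\beta>0$ is fixed and
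$$\log^6n\le d=n^{o(1)},\qquad \mu^2=\beta\,\frac{\log n}{d}.\tag{1}$$

**Theoretical contributions (Sections 3 and 4).** Put $J(\beta)=0$ for $\beta\le1$, and
$$J(\beta)=\inf_{\lambda\ge0}\Big\{\mathbb E_0\sqrt{\xi^2+\lambda^2}-\frac{\lambda}{\sqrt\beta}\Big\}\qquad\text{for }\beta>1.\tag{2}$$

> **Informal Theorem.** *Over all private protocols, with any number of rounds and any messages, the smallest detectable $\delta$ is $n^{-\min\{\beta,1\}/2+o(1)}$. For a symmetric family and $\delta=h/(\mu\sqrt n)$, the minimax error probability converges to $\Phi(-hJ(\beta))$. The minimum asymptotic variance of an estimate of $\theta$ is $1/(n\mu^2J(\beta)^2)$.*

| Budget | Smallest detectable $\delta$ | Limiting error at $\delta=h/(\mu\sqrt n)$ |
|---|---|---|
| $\beta\le1$ | $n^{-\beta/2+o(1)}$ | $1/2$ |
| $\beta>1$, symmetric family | order $1/(\mu\sqrt n)$ | $\Phi(-hJ(\beta))$ |
| $\beta>1$, $\xi=\pm1$ | order $1/(\mu\sqrt n)$ | $\Phi(-h\sqrt{1-1/\beta})$ |

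*Table 1: Optimal performance. Every entry has matching upper and lower bounds (Theorem 3).*

Privacy alone permits resolution $n^{-1/2+o(1)}$, and so does decentralization alone. For $\beta<1$, the two together cause a polynomial loss that no amount of communication removes.

### 1.2 Related Work

**Private consensus and inference.** Nozari et al. (2017) and Papachristou and Rahimian (2024) protect the agents' data and treat the network as known. The closest work is Papachristou and Rahimian (2023), whose setting we adopt. They protect unit $\ell_1$ changes in the signal and the neighboring estimates, and optimize the noise in given linear updates. We protect arbitrary changes over the whole transcript, use Gaussian DP (Dong et al., 2022), and optimize over all protocols.

**Topology privacy.** Katewa et al. (2015) and Li et al. (2023, 2026) use noise or feedback to obstruct the identification of a linear consensus system. Topology-hiding computation (Moran et al., 2015; Akavia et al., 2017) hides general graphs under cryptographic assumptions. Local privacy of whole neighbor lists appears in Qin et al. (2017), and Raskhodnikova et al. (2026) study local node privacy. In those two works the graph is data reported to a server, whereas here it is also the only means of communication. We know of no published threshold or efficiency bound for inference with lifetime-private neighborhoods.

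**Efficiency under local privacy.** Steinberger (2024) develops efficiency theory for a server. Duchi and Ruan (2024) show that its high-privacy regime is governed by the $L^1$ information $\mathbb E_0|\xi|$, which is the limit of $J(\beta)$ as $\beta\to\infty$.

**Noisy communication and interacting particles.** Feinerman et al. (2014) and Clementi et al. (2018) amplify a small majority through noisy interactions. Their logarithmic lower bounds for consensus come from requiring polynomially small error. Ours applies to any constant advantage over guessing. Our filter uses the mirrored-pole design familiar from feedback communication (Elia, 2004). Our converse uses the relative entropy method for propagation of chaos (Jabin and Wang, 2018). The new step is a sharp growth rate for that entropy under arbitrary history-dependent interactions that obey only a lifetime constraint.

## 2 Lifetime Privacy in a Distributed Information Environment

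### 2.1 The Inference Problem

The signals $s_1,\dots,s_n$ are independent with law $\pi_\theta(ds)\propto e^{\theta\xi(s)}\pi_0(ds)$, where $\theta$ ranges over an open interval around $0$. The statistic $\xi$ is nonconstant and $\mathbb E_0\xi=0$. Any interior parameter value can be moved to $0$ in this way. No bound on $\xi$ or its derivative is assumed.

The family is *symmetric* if $\xi$ and $-\xi$ have the same law under $\pi_0$. Examples are normal and log-normal signals with unknown location, and binary signals near the fair point.

### 2.2 The Information Exchange Model

Agent $i$ hears the agents in $\mathcal N_i\subseteq[n]\setminus\{i\}$. Let $W_{ij}=1/d$ for $j\in\mathcal N_i$ and $W_{ij}=0$ otherwise, and put $\zeta=\log^{-2}n$. The class $\mathcal G$ consists of the networks, directed or undirected, with
$$\|W-\mathbf 1\mathbf 1^T/n\|\le\zeta,\qquad \max_i|\mathcal N_i|\le(1+\zeta)d.$$
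It includes all non-bipartite $d$-regular Ramanujan graphs. In the *random network*, each $j\ne i$ belongs to $\mathcal N_i$ independently with probability $p=d/n$. By the matrix Bernstein inequality (Tropp, 2012) and the Chernoff bound, this network and its undirected version lie in $\mathcal G$ w.h.p.

A *protocol* has an arbitrary finite number of rounds. In each round every agent broadcasts an element of a standard Borel space. It is a randomized function of her identity, her signal, her list $\mathcal N_i$, and the earlier messages of herself and her neighbors. At the end she forms a decision or an estimate for her own use.

The *error* of a test is the probability that a uniformly random agent is wrong when $\theta$ is uniform on $\{-\delta,\delta\}$.

### 2.3 The Privacy Protection

**Definition.** A protocol satisfies *$\mu$-Network GDP* if every agent $i$ has a *cover law* $\Gamma_i$ on message sequences with the following property. Fix any signal, any neighbor list, and any adversary who adaptively supplies her incoming messages. Then the adversary's interaction with the real agent, and its interaction with an agent who plays a sample of $\Gamma_i$, are at least as hard to distinguish as $N(\mu,1)$ and $N(0,1)$.

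This is Gaussian DP with a reference distribution, as in the removal form of local DP (Erlingsson et al., 2020). It implies $2\mu$-GDP of the transcript under any replacement of $(s_i,\mathcal N_i)$, even if all other agents collude. Conversely, $\mu$-GDP under such replacements implies the definition: take as cover the behavior with a fixed signal and an empty list. An undirected edge appears in two lists and is protected by composing their guarantees.

Final decisions cannot be published, since a published decision would be within $O(\mu)$ in total variation of one that ignores $\theta$.

We write $\mathrm{Err}_n(\delta)$ for the infimum, over $\mu$-Network GDP protocols, of the largest error on a network in $\mathcal G$.

## 3 Estimation and Testing with Network GDP

Each agent first reduces her signal to a sign $\sigma_i$ and a magnitude $u_i$, so that under $\pi_0$ the sign is fair and independent of the magnitude.

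- In a symmetric family, $\sigma_i$ is the sign of $\xi(s_i)$ and $u_i=|\xi(s_i)|$.
- In any other family, $\sigma_i$ is the sign of $\xi(s_i)-\operatorname{med}\xi$ and $u_i=1$. The median is taken under $\pi_0$.

Ties are randomized to make the sign fair. For a parameter $\lambda>0$, she divides her budget between reporting and relaying with amplitudes
$$a_i=\frac{u_i}{\sqrt{u_i^2+\lambda^2}},\qquad b_i=\frac{\lambda}{\sqrt{u_i^2+\lambda^2}}.$$
Let $B=\mathbb E_0b_i$ and $\gamma=\mathbb E_0[\sigma_ia_i\xi(s_i)]$. Both are positive.

> **Algorithm 1: Amplified Consensus with Network GDP**
>
> The parameters are $\lambda$, a gain $g>1$ and a scale $\varrho$. Let $T=\lceil\log_g((\log n)^{1/4}/(\varrho\sqrt d))\rceil$. Let $\chi$ equal $1$ on $[0,\mu B/g]$, equal $0$ on $[\mu B,\infty)$, and be linear in between. The $Z_{i,t}$ are independent standard normals.
>
> In round $0$, agent $i$ broadcasts $Y_{i,0}=\mu\sigma_ia_i+Z_{i,0}$ and sets $x_{i,1}=\frac1d\sum_{j\in\mathcal N_i}Y_{j,0}$.
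>
> In rounds $t=1,\dots,T$, she broadcasts and updates by
> $$Y_{i,t}=\frac{b_i}{B}\,x_{i,t}\,\chi(\|x_{i,\le t}\|)+Z_{i,t},\qquad x_{i,t+1}=\frac{x_{i,t}}{g}+\Big(g-\frac1g\Big)\frac1d\sum_{j\in\mathcal N_i}Y_{j,t}.$$
>
> Her estimate is $\nu_i=x_{i,T+1}/(\gamma\mu g^T)$, and her decision is its sign.

The algorithm uses $O(\log n)$ rounds and a constant number of real registers per agent.

**Theorem 1 (Amplified Consensus).** *The following hold for Algorithm 1.*

1. *It satisfies $\mu$-Network GDP.*
2. *Let $0<\alpha\le1/2$ and $n^{-1/2}\le\varrho=n^{-\alpha+o(1)}$. Suppose that $\beta B^2>2\alpha$ and that $g>1$ is fixed and close enough to $1$. For any networks in $\mathcal G$ and any parameters with $\mu|\theta|=O(\varrho)$, a uniformly random agent $I$ satisfies*
$$\gamma\mu(\nu_I-\theta)=\sqrt{\frac{2-g^{-2}}{n}}\;Z+o_P(\varrho),\qquad Z\sim N(0,1).$$

*Proof Sketch.* The update weights sum to about $g$, so the network average grows by that factor in each round. It must grow by $n^{\alpha+o(1)}$ to rise above the local noise. Meanwhile an agent relays mostly noise, with variance about $(g^2-1)/d$ per round. As $g\downarrow1$, the total approaches $2\alpha\log n/d$.

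Some agents exhaust their budgets early, and a worst-case bound on their effect would swamp the signal. We show that their effect is an odd function of the noise with a small Lipschitz constant, and is therefore negligible. The proof is in Appendix A.1. ∎

## 4 Optimality Among All Protocols

### 4.1 The Lower Bound

**Theorem 2 (Limits of Inference with Network GDP).** *On the random network, the following hold for every family and every sequence of $\mu$-Network GDP protocols.*

1. *If $\delta=n^{-\alpha}$ and $2\alpha>\min\{\beta,1\}$, the error tends to $1/2$.*
2. *If $\delta=h/(\mu\sqrt n)$ with $h>0$ fixed, the error is at least $\Phi(-hJ(\beta))-o(1)$.*

*Proof Sketch.* We compare the transcript with a product law in which every agent responds to independent copies of the others. Time is measured by a clock $c$, which is $d$ times the average squared budget spent so far on responding to neighbors. The relative entropy between the two laws grows by a factor of at most about $e^{c}$. Until that entropy is nearly $n$, population averages are almost deterministic and do not depend on $\theta$.

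Hence any useful protocol at the $n^{-1/2}$ scale spends about $(\log n)/d$ on its neighbors. By an orthogonal decomposition, that part of the budget is unavailable for reporting signals. Optimizing the division gives (2). The proof is in Appendix A.2. ∎

### 4.2 Tightness of the Analysis

Call $V$ an *attainable variance* if some sequence of $\mu$-Network GDP protocols gives $\mu\sqrt n(\nu_I-\theta)\Rightarrow N(0,V)$ under $\theta=h/(\mu\sqrt n)$, for every real $h$ and every sequence of networks in $\mathcal G$.

**Theorem 3 (Sharp Threshold and Exact Efficiency).** *Assume (1).*

1. *For every family and $\alpha>0$, $\mathrm{Err}_n(n^{-\alpha})$ tends to $0$ if $2\alpha<\min\{\beta,1\}$, and to $1/2$ if $2\alpha>\min\{\beta,1\}$.*
2. *For every symmetric family and $h>0$,*
$$\lim_{n\to\infty}\mathrm{Err}_n\Big(\frac{h}{\mu\sqrt n}\Big)=\Phi(-hJ(\beta)).$$
3. *For every symmetric family and $\beta>1$, the infimum of the attainable variances is $J(\beta)^{-2}$. For $\beta\le1$, no variance is attainable.*

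*Proof.* The random network lies in $\mathcal G$ w.h.p., so Theorem 2 gives the lower bounds in parts 1 and 2. It also gives the one in part 3, since the sign of an estimate with attainable variance $V$ has limiting error $\Phi(-h/\sqrt V)$. Guessing achieves error $1/2$.

For the upper bound in part 1, apply Theorem 1 with $\varrho=\mu n^{-\alpha}$ and $\lambda$ so large that $\beta B^2>2\alpha$.

For parts 2 and 3 with $\beta>1$, take $\varrho=n^{-1/2}$. The function $B(\lambda)$ is continuous and increases strictly to $1$. Let $\lambda^\ast=\inf\{\lambda>0:B(\lambda)>\beta^{-1/2}\}$, so that either $\lambda^\ast=0$ or $B(\lambda^\ast)=\beta^{-1/2}$. By Theorem 1, $(2-g^{-2})/\gamma^2$ is attainable for every $\lambda>\lambda^\ast$ and all $g$ near $1$. As $\lambda\downarrow\lambda^\ast$,
$$\gamma=\mathbb E_0\sqrt{\xi^2+\lambda^2}-\lambda B(\lambda)\ \longrightarrow\ \mathbb E_0\sqrt{\xi^2+(\lambda^\ast)^2}-\frac{\lambda^\ast}{\sqrt\beta}\ \ge\ J(\beta).$$
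Letting $g\downarrow1$ and then $\lambda\downarrow\lambda^\ast$ finishes the proof. ∎

For an asymmetric family and $\beta>1$, the same argument gives limiting error at most $\Phi(-h\sqrt{1-1/\beta}\;\mathbb E_0|\xi-\operatorname{med}\xi|)$. Thus $\beta=1$ is the threshold for the rate $1/(\mu\sqrt n)$ in every family.

## 5 Discussion and Conclusion

**Results and insights.** Hiding neighborhoods imposes a fixed charge of $(\log n)/d$ on the squared budget. Agents whose signals are nearly uninformative should pay most of it. This produces the pseudo-Huber score $\xi/\sqrt{\xi^2+\lambda^2}$. Because that score is bounded, unbounded sensitivity, as with log-normal signals, causes no difficulty.

**Limitations and extensions.** The results are asymptotic and concern strong expanders in the high-privacy regime (1). Three questions remain open.

- The algorithm covers directed and undirected networks, but the hard instance is directed. We have not proved the converse for undirected networks alone.
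- For asymmetric families we obtain the threshold and the rates, but not the exact constant.
- The variance bound is local. Locating $\theta$ without a reference value may require additional budget. The testing results need no such step.

**Conclusion.** A sparse network can match the rate of a server while every agent's lifetime output stays close to pure noise. Uniformly over $\mathcal G$, this is possible exactly when $\beta>1$. For symmetric families, (2) gives the remaining loss of efficiency.

# Supplementary Material

## A Proofs

Constants $C$ may depend on the family and on fixed parameters, but not on $n$ or the number of rounds. Besides the Doob and Burkholder inequalities, we use five standard facts (Boucheron et al., 2013; Freedman, 1975; Ledoux, 2001; Hall and Heyde, 1980).

- **(T1)** If a function of $n$ independent variables changes by at most $K$ with each, it exceeds its mean by $K\sqrt{nx/2}$ with probability at most $e^{-x}$.
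- **(T2)** Let a martingale start at $0$ and have increments bounded by $K$. The probability that its predictable variation is at most $v$ and its final absolute value exceeds $\sqrt{2vx}+Kx$ is at most $2e^{-x}$.
- **(T3)** $\mathbb E_PU\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^U$.
- **(T4)** Under a density $e^{-V}$ with $\nabla^2V\succeq I/2$, a $K$-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(4K^2)}$.
- **(T5)** Suppose martingale differences $\epsilon_k$ are uniformly $o(1)$ and their predictable variation tends to a constant $\sigma^2$ in probability. Then $\log\prod_k(1+\epsilon_k)\Rightarrow N(-\sigma^2/2,\sigma^2)$.

### A.1 Proof of Theorem 1

Write $\Pi(v)_t=v_t\chi(\|v_{\le t}\|)$, $w_i=b_i/B$ and $\kappa=g-1/g$. A bar denotes an average over agents.

**Privacy.** Since $\|\Pi(v)\|\le\mu B$, each agent sends $h_t+Z_t$ with predictable shifts that satisfy $\sum_t h_t^2\le\mu^2(a_i^2+b_i^2)=\mu^2$. Take independent standard normals as her cover. Append a fictitious step that makes this sum exactly $\mu^2$.

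Under the cover, the log-likelihood ratio is $\sum_t h_tZ_t-\mu^2/2$. The exponential martingale shows that $\sum_t h_tZ_t\sim N(0,\mu^2)$. The extended experiment is therefore equivalent to $N(0,1)$ against $N(\mu,1)$, and the real one is a post-processing of it. This is fully adaptive Gaussian composition (Smith and Thakurta, 2022).

**Step 1: Decomposition.** Let $E=W-\mathbf 1\mathbf 1^T/n$, $\omega_0=Y_0$, and $\omega_t=Z_t$ for $t\ge1$. Then $x_t=m_t\mathbf 1+z_t$, where
$$m_1=\bar Y_0,\quad z_1=EY_0,\qquad m_{t+1}=m_t/g+\kappa\bar Y_t,\quad z_{t+1}=z_t/g+\kappa EY_t.$$
Put $\Psi_{i,t}=\Pi(x_i)_t-x_{i,t}$ and $e_t=(\bar w-1)m_t+\langle w,z_t+\Psi_t\rangle/n$. Then $\bar Y_t=m_t+e_t+\bar\omega_t$ for $t\ge1$, so
$$g^{-t}m_{t+1}=\bar\omega_0+\kappa\sum_{k=1}^tg^{-k}\bar\omega_k+f_t,\qquad f_t=\kappa\sum_{k=1}^tg^{-k}e_k.\tag{3}$$

Condition on the magnitudes $u=(u_i)$. Since $|\theta|\le n^{-\alpha+o(1)}$, we have $|\bar w-1|\le\zeta$ w.h.p., and we assume this from now on. Given $u$, all the trajectories above are odd functions of $\omega$.

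Let $\mathcal A_t$ be the set of $\omega$ for which at most $C_0\zeta^2n$ agents have $\|x_{i,\le t}\|>\mu B/g$. The constant $C_0$ is chosen in Step 4 and depends only on $g$ and $B$. These sets are symmetric and decrease with $t$, and $\mathcal A_0$ is the whole space.

**Step 2: $f_t$ is $C\zeta T/\sqrt n$-Lipschitz on $\mathcal A_t$.** We first show that $\Pi$ is $C$-Lipschitz on every initial segment. Let $\chi_k,\chi_k'$ be the cutoffs of two sequences $v,v'$. If $\chi_k\ge\chi_k'$, then
$$|v_k\chi_k-v_k'\chi_k'|\le|v_k-v_k'|+|v_k|\,1\{\chi_k>0\}\,\frac{C\|v_{\le k}-v'_{\le k}\|}{\mu B},$$
and $\sum_kv_k^21\{\chi_k>0\}\le(\mu B)^2$. The other case is symmetric. The same Lipschitz bound holds in the norm $\|v\|_*^2=\sum_{k=1}^tg^{-2k}\|v_k\|^2$, whose square is a nonnegative combination of squared norms of initial segments.

Let $\Delta$ denote differences between two points of $\mathcal A_t$. Put $X=\sqrt n\|\Delta m\|_*+\|\Delta z\|_*$, which is at least $\|\Delta x\|_*$. The recursion for $z$ is a convolution with a summable kernel, and $\|E\|\le\zeta$. Also, $\Delta\Psi$ is supported on at most $2C_0\zeta^2n$ agents, so $|\langle w,\Delta\Psi_k\rangle|\le C\zeta\sqrt n\|\Delta\Psi_k\|$. Hence
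$$\|\Delta z\|_*+\sqrt n\|\Delta e\|_*\le C\zeta(\|\Delta\omega\|+X).$$
By (3) and Cauchy–Schwarz,
$$\sqrt n\|\Delta m\|_*\le C\sqrt T\|\Delta\omega\|+CT\sqrt n\|\Delta e\|_*.$$
Since $\zeta T\to0$, these give $X\le C\sqrt T\|\Delta\omega\|$ and then $\sqrt n\|\Delta e\|_*\le C\zeta\sqrt T\|\Delta\omega\|$. The claim follows from $|\Delta f_t|\le\kappa\sqrt T\|\Delta e\|_*$.

**Step 3: Concentration.** Extend $f_t$ from $\mathcal A_t$ to the whole space with the same Lipschitz constant, and let $\tilde f_t$ be the odd part of the extension. It still agrees with $f_t$ on $\mathcal A_t$.

Under $\theta=0$ and given $u$, the coordinates of $\omega$ are independent and symmetric. Each is standard normal or an equal mixture of $N(\pm\mu a_i,1)$, whose negative log-density has second derivative at least $1-\mu^2$. So $\tilde f_t$ has mean zero and (T4) applies.

Under $\theta$, the conditional density of $Y_{i,0}$ is multiplied by $1+\mathbb E_\theta[\sigma_i\mid u_i]\tanh(\mu a_iY_{i,0})$. Here $\mathbb E_\theta[\sigma_i\mid u_i]$ equals $\tanh(\theta u_i)$ in the symmetric case and is $O(\theta)$ otherwise. Bounding relative entropy by $\chi^2$-divergence, the conditional relative entropy of $\omega$ is at most $C\mu^2\theta^2\sum_iu_i^2=O_P(n\varrho^2)$. Applying (T3) to a multiple of $\tilde f_t^2$ gives
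$$\sum_{t\le T}\mathbb E_\theta[\tilde f_t^2\mid u]\le\frac{C\zeta^2T^3}{n}\big(1+O_P(n\varrho^2)\big)=o_P(\varrho^2).$$
Thus $\max_t|\tilde f_t|=o_P(\varrho)$.

**Step 4: Few agents reach the cutoff.** Write $z=z^0+z^1$, the responses to $Z$ and to $Y-Z$, over times $1,\dots,T+1$. Since $\sum_t\|Y_t-Z_t\|^2\le n\mu^2$, we always have
$$\sum_i\|z_i^1\|^2\le C\zeta^2n\mu^2.\tag{4}$$

Each row of $E$ has squared norm at most $(1+o(1))/d$, and $\kappa^2/(1-g^{-2})=g^2-1$. Therefore
$$\mathbb E\|z_i^0\|^2\le(1+o(1))\frac{(g^2-1)T+C}{d}=\Big(2\alpha\,\frac{g^2-1}{2\log g}+o(1)\Big)\frac{\log n}{d}.$$
For $g$ near $1$, the leading constant is smaller than $\beta B^2/g^4$. Moreover, $\|z_i^0\|$ is a $C/\sqrt d$-Lipschitz function of $Z$. By (T4), it exceeds $\mu B/g^2$ with probability $n^{-\Omega(1)}$. So w.h.p. at most $\zeta^2n$ agents exceed that level. Together with (4), this shows that w.h.p. all but $C_0\zeta^2n$ agents satisfy
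$$\|z_i\|\le\mu B(g^{-1}+g^{-2})/2.\tag{5}$$

Next, $\mathbb E_\theta[\sigma_ia_i]=\gamma\theta+O(\theta^2)$ gives
$$\bar\omega_0=\bar Z_0+\gamma\mu\theta+o_P(\varrho).\tag{6}$$
So w.h.p. the right side of (3), with $\tilde f_t$ in place of $f_t$, is at most $\varrho(\log n)^{1/8}$ in absolute value for all $t\le T$.

On these events, suppose $\omega\in\mathcal A_t$. Then $f_k=\tilde f_k$ for $k\le t$, so
$$\|m_{\le t+1}\|\le Cg^T\varrho(\log n)^{1/8}\le C(\log n)^{3/8}/\sqrt d=o(\mu).$$
By (5), $\omega\in\mathcal A_{t+1}$. By induction $\omega\in\mathcal A_T$ w.h.p., and so $f_T=o_P(\varrho)$.

**Step 5: Conclusion.** We have $\mathbb Ez_{I,T+1}^2\le C/d+C\zeta^2\mu^2=O(1/d)$, so $g^{-T}z_{I,T+1}=o_P(\varrho)$. By (3) and (6),
$$g^{-T}x_{I,T+1}=\gamma\mu\theta+\bar Z_0+\kappa\sum_{k=1}^Tg^{-k}\bar Z_k+o_P(\varrho).$$
The Gaussian term has variance $(2-g^{-2}-o(1))/n$. ∎

### A.2 Proof of Theorem 2

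Write $\pi_\pm$ for $\pi_{\pm\delta}$. Their total variation distance is $O(\delta)$. If $\delta=n^{-\alpha}$ with $\alpha>1/2$, even the $n$ signals together cannot distinguish the hypotheses. So assume $\delta=n^{-\alpha+o(1)}$ with $0<\alpha\le1/2$.

#### A.2.1 Likelihood ratios

List the broadcasts one at a time, round by round, and call each a *step*. Let $\mathcal F_t$ be generated by the first $t$ steps. We omit the time index at the last step. A process is *owned by $i$* if it changes only at her steps. Let $y_i$ be her whole message sequence, and let $\Gamma=\bigotimes_i\Gamma_i$.

After her private coins are integrated out, agent $i$ is described by conditional laws for her messages and by a randomized decision rule. Let $L_{i,t}(s,N)$ be the product, over her steps up to $t$, of the densities of these laws with respect to the conditional laws of $\Gamma_i$, when her signal is $s$ and her list is $N$. It depends only on $y_i$ and $(y_j)_{j\in N}$, and it is owned by $i$. It is a martingale whenever she follows her cover, whatever the others do.

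**Lemma 1.** *After changing the error by $o(1)$, we may assume that $L_{i,t}=1+o(1)$ uniformly in all arguments, and that*
$$\mathbb E(L_i(s,N)-1)^2\le v:=e^{\mu^2}-1\tag{7}$$
*whenever $i$ follows her cover against any adversary.*

*Proof.* Fix $i,s,N$ and an adversary. By Blackwell's theorem (see Dong et al., 2022), $L$ is dominated in convex order by $e^{\mu Z-\mu^2/2}$. This gives (7), and also $\|L-1\|_k\le C\mu\sqrt k$ for $k=\lceil\log n\rceil$. Let $\iota=C'\mu\sqrt{\log n}=o(1)$ with $C'$ large. By Doob's inequality, $\max_t|L_t-1|>\iota$ has probability at most $n^{-40}$.

Form $\tilde L$ by deleting the increments of $L$ that exceed $2\iota$ in absolute value and recentering each increment under the cover. Let $L'$ be $\tilde L$ stopped when it leaves $[1-2\iota,1+2\iota]$. The construction does not depend on the adversary, and $L'$ is a martingale with $|L'-1|\le6\iota$. It therefore defines a valid message rule. No conditional variance has increased, so (7) persists.

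A deletion requires $\max_t|L_t-1|>\iota$. The Doob, Cauchy–Schwarz and Burkholder inequalities therefore give $\mathbb E\max_t|\tilde L_t-L_t|^2\le Cn^{-20}$. Hence stopping has probability at most $n^{-18}$, and $\mathbb E|L'-L|\le n^{-2}$. Replace the agents one at a time, treating the others as the adversary. The joint law of signals, network and transcript changes by at most $1/n$ in total variation. ∎

Write $\mathbb E_N$ and $\operatorname{Var}_N$ for the mean and variance over a fresh random list for agent $i$, with the transcript held fixed. Define
$$A_{i,t}(N)=\int L_{i,t}(s,N)\,\pi_-(ds),\qquad R^\pm_{i,t}=\mathbb E_N\int L_{i,t}(s,N)\,\pi_\pm(ds).$$
The pairs $(s_i,\mathcal N_i)$ are independent, so the transcript has law $P^\pm=(\prod_iR_i^\pm)\,\Gamma$. Given the transcript, $(s_i,\mathcal N_i)$ has density $L_i/R_i^\pm$ with respect to its prior. Also $|R^+_{i,t}-R^-_{i,t}|\le C\delta$.

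Let $F^\pm(y)$ be the conditional probability, given the transcript, that a random agent decides "$+$". The posterior formula gives $|F^+-F^-|\le C\delta$. Thus
$$\text{error}=\tfrac12\big(1-\mathbb E_{P^+}F^-+\mathbb E_{P^-}F^-\big)+O(\delta).\tag{8}$$

Call a function of the transcript *stable* if changing one $y_j$ changes it by at most $Cd/n$. The function $F^-$ is stable, because $j$ belongs to another agent's fresh list with probability $p$.

#### A.2.2 Averages over a random list

**Lemma 2.** *Let $y_j$ be at most $n$ independent variables, and let $N$ contain each index independently with probability $p$. Suppose $\phi(N,(y_j)_{j\in N})$ has overall mean zero and $|\phi|\le1$. Put $F=\mathbb E_N\phi$ and $\varsigma^2=p\,\mathbb E\phi^2$. Then $\mathbb EF^2\le\varsigma^2$, and for $x>0$,*
$$\mathbb P\big(|F|>\varsigma\sqrt{2x}+Cd^2x/n\big)\le3e^{-x}.$$

*Proof.* Take the Hoeffding decomposition $\phi(N,\cdot)=\sum_{S\subseteq N}\phi_{N,S}$. The $S$-component of $F$ is $\mathbb E_N[1\{S\subseteq N\}\phi_{N,S}]$. By Cauchy–Schwarz, its squared norm is at most $p^{|S|}\mathbb E_N[1\{S\subseteq N\}\|\phi_{N,S}\|_2^2]$. Summing over nonempty $S$ proves the first claim.

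The Doob martingale of $F$ has increments at most $2p$. Its predictable variation $V$ has mean at most $\varsigma^2$. Mixed second differences of $F$ are at most $4p^2$, so changing one variable changes $\sqrt V$ by at most $4p^2\sqrt n$. By (T1), $\sqrt V\le\varsigma+Cp^2n\sqrt x$ except with probability $e^{-x}$. Now apply (T2). ∎

#### A.2.3 A speed limit for amplification

Define a product law $Q=\bigotimes_iQ_i$ by giving $Q_i$, up to step $t$, the following density with respect to $\Gamma_i$:
$$r_{i,t}(y_i)=\int R^-_{i,t}(y_i,y_{-i})\,Q_{-i}(dy_{-i}).$$
This is a valid recursion, since at a step of $i$ the integrand involves only earlier messages of the others. Put
$$X_{i,t}(N)=\frac{A_{i,t}(N)}{r_{i,t}},\qquad \rho^\pm_{i,t}=\frac{R^\pm_{i,t}}{r_{i,t}},\qquad c(t)=p\sum_i\mathbb E_Q\mathbb E_N(X_{i,t}(N)-1)^2.$$
Both $X_i(N)$ and $\rho_i^\pm$ are $Q$-martingales owned by $i$ and uniformly $1+o(1)$. On $\mathcal F_t$ we have $dP^\pm/dQ=\prod_i\rho^\pm_{i,t}$.

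The clock $c$ is nondecreasing and grows by at most $p$ per step. Given $y_i$, the number $r_i$ is the mean of $A_i(N)$ under $Q$, so $\mathbb E_Q\mathbb E_N(A_i-r_i)^2\le\mathbb E_Q\mathbb E_N(A_i-1)^2$. Jensen's inequality, (7) and $Q_i\le(1+o(1))\Gamma_i$ now give
$$c(t)\le(1+o(1))dv=(\beta+o(1))\log n\qquad\text{for all }t.\tag{9}$$

**Proposition 1.** *Fix $\varepsilon\in(0,2\alpha)$, and let $t^\ast$ be a step with $c(t^\ast)\le(2\alpha-\varepsilon)\log n$. Every stable $\mathcal F_{t^\ast}$-measurable function $F$ satisfies $|F-\mathbb E_QF|\le n^{-\varepsilon/5}$ w.h.p. under both $P^+$ and $P^-$.*

*Proof.* Fix one hypothesis and drop its superscript. Let $M=n^{1-\varepsilon/2}$ and $\Lambda_t=\sum_i\log\rho_{i,t}$. Let $\tau$ be the first step with $\Lambda_t>M$. Define
$$P'=e^{\Lambda_{\tau\wedge t^\ast}}Q,\qquad H_t=\mathbb E_{P'}\Lambda_{\tau\wedge t}\quad(t\le t^\ast).$$
Then $H_t$ is the relative entropy of $P'$ with respect to $Q$ on $\mathcal F_t$. Only one factor moves at each step, so $dP'/dQ\le e^{M+1}$.

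Fix a small $\eta>0$. Divide the steps up to $t^\ast$ into $O(\log n)$ blocks, on each of which the clock grows by at most $\eta$. Consider a block $(t,t']$, and put $k=c(t')-c(t)$.

*The entropy increment.* Let $q_i=\rho_{i,\tau\wedge t}/\rho_{i,\tau\wedge t'}$. The product $\prod_{j\ne i}\rho_j$ is a $Q$-martingale, because its factors move at different steps. Hence $\mathbb E_{P'}q_i=1$, and
$$H_{t'}-H_t=\sum_i\mathbb E_{P'}(q_i-1-\log q_i)\le\big(\tfrac12+o(1)\big)\sum_i\mathbb E_{P'}(\rho_{i,\tau\wedge t'}-\rho_{i,\tau\wedge t})^2.$$
After $\tau$ the law $P'$ follows $Q$, under which $\rho_i$ is a martingale. Conditional Jensen therefore removes the stopping:
$$H_{t'}-H_t\le\big(\tfrac12+o(1)\big)\,\mathbb E_{P'}\sum_i(\rho_{i,t'}-\rho_{i,t})^2.\tag{10}$$

*A tail bound under $Q$.* Let $D_i=\rho^-_{i,t'}-\rho^-_{i,t}=\mathbb E_N(X_{i,t'}-X_{i,t})$. Given $y_i$, the integrand has mean zero over $N$ and $y_{-i}$. So Lemma 2 applies conditionally, with
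$$\varsigma_i^2=p\,\mathbb E_Q\big[\mathbb E_N(X_{i,t'}-X_{i,t})^2\mid y_i\big].$$
These variables are independent and lie in $[0,p]$. By orthogonality of martingale increments, their means sum to $k$. Lemma 2, (T1) and a union bound show that, except with $Q$-probability $4ne^{-x}$,
$$\Big(\sum_iD_i^2\Big)^{1/2}\le\sqrt{2x\big(k+d\sqrt{x/n}\big)}+\frac{Cd^2x}{\sqrt n}.$$
Put $k'=k+n^{-\varepsilon/5}$ and $U=\sum_iD_i^2/(2k')$. Since $d=n^{o(1)}$,
$$Q(U>x)\le4ne^{-x}\qquad\text{for }0\le x\le3M.$$

*Change of measure.* The last bound gives $\mathbb E_Qe^{U\wedge3M}\le n^3$. Also $U\le n^2$ and $P'(U>3M)\le4ne^{1-2M}$. Since $U$ is $\mathcal F_{t'}$-measurable, (T3) gives $\mathbb E_{P'}U\le H_{t'}+4\log n$.

Under either hypothesis, $\rho_{i,t'}-\rho_{i,t}=D_i+O(\delta)$. So (10) yields
$$H_{t'}-H_t\le(1+2\eta)k'(H_{t'}+4\log n)+C_\eta n\delta^2.$$
Rearranging, with an absolute constant $C$,
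$$H_{t'}+4\log n\le e^{(1+C\eta)k'}\big(H_t+4\log n+C_\eta n\delta^2\big).$$
Iterating over the blocks and taking $\eta$ small in terms of $\varepsilon$,
$$H_{t^\ast}\le n^{o(1)}(1+n\delta^2)\,e^{(1+C\eta)c(t^\ast)}\le n^{1-2\varepsilon/3}.$$

*Conclusion.* The negative part of $\log(dP'/dQ)$ has $P'$-mean at most $1$. Thus
$$P(\tau\le t^\ast)=P'(\tau\le t^\ast)\le(H_{t^\ast}+1)/M\to0.$$
On $\{\tau>t^\ast\}$, the density of $P$ with respect to $Q$ on $\mathcal F_{t^\ast}$ is at most $e^M$. By (T1), the event $|F-\mathbb E_QF|>n^{-\varepsilon/5}$ has $Q$-probability at most $2\exp(-n^{1-2\varepsilon/5-o(1)})=o(e^{-M})$. ∎

If the final clock value is at most $(2\alpha-\varepsilon)\log n$, then Proposition 1 applied to $F^-$, together with (8), shows that the error tends to $1/2$. By (9), this proves **part 1** of Theorem 2, and also part 2 for $\beta<1$.

#### A.2.4 The exact constant

Let $\delta=h/(\mu\sqrt n)$, so that $\alpha=1/2$, and let $\beta\ge1$. Fix $\varepsilon\in(0,1)$ and $\lambda\ge0$. By the previous paragraph and passage to a subsequence, we may assume that the final clock value exceeds $(1-\varepsilon)\log n$. Let $t^\ast$ be the last step with $c(t^\ast)\le(1-\varepsilon)\log n$. Then $c(t^\ast)=(1-\varepsilon)\log n-o(1)$. Probabilities below refer to $P^-$.

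We use the following fact twice.

**(∗)** *If each $V_i$ is a submartingale with values in $[0,K]$ and is owned by $i$, then the sum of their martingale parts over any fixed range of steps has $L^2$ norm at most $K\sqrt n$.*

Indeed, $\mathbb EV_{i,t}^2-\mathbb EV_{i,t-1}^2\ge\mathbb E(V_{i,t}-V_{i,t-1})^2$, so each martingale part has norm at most $K$. Parts owned by different agents are orthogonal.

**Step 1: The budget spent on neighbors.** Let $S_t=\frac1n\sum_i\operatorname{Var}_NA_{i,t}(N)$, which is stable. We have $\operatorname{Var}_NX_{i,t}=\mathbb E_N(X_{i,t}-1)^2-(\rho^-_{i,t}-1)^2$. By Lemma 2, the second term has $Q$-mean at most $p$ times that of the first. So $\mathbb E_QS_{t^\ast}\ge(1-o(1))c(t^\ast)/d$. Proposition 1 then gives $S_{t^\ast}\ge(1-\varepsilon-o(1))\mu^2/\beta$ w.h.p.

For each $N$, the ratio $A_{i,t}(N)/R^-_{i,t}$ is a $P^-$-martingale. Hence
$$V_{i,t}=\mathbb E_N\big(A_{i,t}(N)/R^-_{i,t}-1\big)^2=(1+o(1))\operatorname{Var}_NA_{i,t}(N)$$
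is a bounded submartingale owned by $i$. By (∗), its average over $i$ falls by at most $O_P(n^{-1/2})=o_P(\mu^2)$ between $t^\ast$ and the last step. So at the last step,
$$S\ge(1-\varepsilon-o(1))\,\mu^2/\beta\qquad\text{w.h.p.}\tag{11}$$

**Step 2: The total budget.** Let $e(s)=\frac1n\sum_i\mathbb E_N(L_i(s,N)-1)^2$. We claim that for each fixed integer $k\ge1$, uniformly in $s$,
$$\|e(s)\|_{L^k(P^-)}\le(1+o(1))\mu^2.\tag{12}$$
This is a concurrent composition bound, in the spirit of Vadhan and Wang (2021).

Fix a set $\mathcal I$ of $k$ distinct agents and a list $N_i$ for each. Define $K_{i,t}$ backward from the final value $(L_i(s,N_i)-1)^2$. At a step of $i$, take the conditional expectation under $\Gamma$. At any other step, take the conditional essential supremum under $\Gamma$. An adversary can approach each supremum by sampling the message from $\Gamma$ conditioned on nearly attaining it. So (7) gives $K_{i,0}\le v$.

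Consider the law $(\prod_{j\notin\mathcal I}R_j^-)\,\Gamma$, under which the agents in $\mathcal I$ follow their covers. At each step, at most one factor of $\prod_{i\in\mathcal I}K_{i,t}$ makes a martingale move, and the others cannot increase. The product is therefore a supermartingale, and its final mean is at most $v^k$. The density of $P^-$ with respect to this law is $1+o(1)$.

Now expand $e(s)^k$. Terms with a repeated agent contribute at most $k^2/n=o(\mu^{2k})$. This proves (12).

**Step 3: The budget left for signals.** Define $a(s),b(s)\ge0$ by
$$a(s)^2=\frac1n\sum_i\big(\mathbb E_NL_i(s,N)-1\big)^2,\qquad b(s)^2=\frac1n\sum_i\operatorname{Var}_NL_i(s,N).$$
Then $a(s)^2+b(s)^2=e(s)$ for every transcript. Put $\ell_{i,t}=R^+_{i,t}/R^-_{i,t}-1$ and $\xi_\delta=(d\pi_+/d\pi_--1)/(2\delta)$. Since
$$R_i^+-R_i^-=2\delta\int(\mathbb E_NL_i-1)\,\xi_\delta\,d\pi_-,$$
Minkowski's inequality gives
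$$\Big(\sum_i\ell_i^2\Big)^{1/2}\le(2+o(1))\,\delta\sqrt n\int a|\xi_\delta|\,d\pi_-,\qquad \sqrt S\le\int b\,d\pi_-.$$
By Cauchy–Schwarz in $\mathbb R^2$,
$$\int a|\xi_\delta|\,d\pi_-+\lambda\int b\,d\pi_-\le\int\sqrt e\,\sqrt{\xi_\delta^2+\lambda^2}\,d\pi_-.$$

By (12), Minkowski's inequality and dominated convergence, the right side has $L^{2k}$ norm at most $(1+o(1))\mu\,\mathbb E_0\sqrt{\xi^2+\lambda^2}$. As $k$ is arbitrary, Markov's inequality gives the same bound w.h.p. Combining this with (11), w.h.p.
$$\Big(\sum_i\ell_i^2\Big)^{1/2}\le2hJ_{\lambda,\varepsilon}+o(1),\qquad J_{\lambda,\varepsilon}=\mathbb E_0\sqrt{\xi^2+\lambda^2}-\lambda\sqrt{\frac{1-\varepsilon}{\beta}}.\tag{13}$$

**Step 4: From information to error.** The likelihood ratio process $\mathcal L_t=\prod_i(1+\ell_{i,t})$ of $P^+$ against $P^-$ has relative increments of size $O(\delta)$. Their predictable variation is $(1+o(1))\sum_i\langle\ell_i\rangle$, where $\langle\ell_i\rangle$ is the predictable variation of the martingale $\ell_i$. By (∗) applied to $\ell_i^2$,
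$$\sum_i\langle\ell_i\rangle=\sum_i\ell_i^2+O_P(\sqrt n\,\delta^2)=\sum_i\ell_i^2+o_P(1).$$

Fix $\sigma>2hJ_{\lambda,\varepsilon}$. Stop $\mathcal L$ just before the predictable variation of its relative increments would exceed $\sigma^2$. By (13), this changes $\mathcal L$ with vanishing probability. Then multiply by independent fair factors $1\pm\delta$ until that variation reaches $\sigma^2$. By (T5), the result converges in law to $e^{\sigma Z-\sigma^2/2}$.

The function $\min\{1,\cdot\}$ is concave, so the added factors can only lower its mean. Therefore
$$1-\mathrm{TV}(P^+,P^-)=\mathbb E_{P^-}\min\{1,\mathcal L\}\ge\mathbb E\min\{1,e^{\sigma Z-\sigma^2/2}\}-o(1)=2\Phi(-\sigma/2)-o(1).$$
By (8), the error is at least $\Phi(-\sigma/2)-o(1)$.

Let $\sigma\downarrow2hJ_{\lambda,\varepsilon}$, then let $\varepsilon\downarrow0$, and optimize over $\lambda$. For $\beta>1$, the infimum of $J_{\lambda,0}$ is (2). For $\beta=1$, it is $0$, approached as $\lambda\to\infty$. This proves **part 2**. ∎
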